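\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}

\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\X}{\mathcal{X}}
\newcommand{\GP}{\mathcal{GP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\x}{\bm{x}}
\newcommand{\s}{\bm{s}}
\newcommand{\y}{\bm{y}}
\newcommand{\w}{\bm{w}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\dmod}{\delta_{\mathrm{mod}}}
\newcommand{\dest}{\delta_{\mathrm{est}}}

\title{Probabilistic Regret Bounds from a Single Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian optimization can be stopped by asking the model whether a good solution
has been found. Wilson (2024) proved that one such rule is eventually met:
\emph{for a Gaussian process prior with a Lipschitz kernel on a cube and a dense
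sequence of noisy queries, every maximizer of the posterior mean is eventually
within $\epsilon$ of the optimum with posterior probability at least $1-\delta$.}
We give a short, self-contained proof of this theorem. It uses the fact that
conditioning does not increase variance, the tail bound for one Gaussian variable,
and a union bound. No hypothesis is added: the observed values may be arbitrary and
the hyperparameters may be refit along the way. Termination and correctness of the
Monte Carlo version of the rule follow in a few more lines.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

When evaluations of a function are expensive, deciding when to stop is part of the
problem of optimizing it. Bayesian optimization (BO) maintains a probabilistic model
of the function \cite{garnett}, so it is natural to let the model make this decision.
Wilson \cite{wilson} proposed the \emph{probabilistic regret bound} (PRB) rule, which
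stops when some point is within $\epsilon$ of the optimum with posterior probability
at least $1-\delta$. The main theorem of that work says that this eventually happens.

The original proof has three stages. It first shows that posterior variances vanish,
by combining a theorem of Lederer et al.\ \cite{lederer} with covering estimates.
It then bounds the expected supremum of the centered posterior, using Dudley's
entropy integral and an inequality for that integral. Finally, it turns this
expectation into a probability with the Borell--TIS inequality.

All three stages can be replaced by one observation. Kolmogorov's chaining argument
bounds a process by a convergent series with one term for each dyadic scale, and
conditioning cannot increase the variances behind any of these terms. Once every
cell of width $2^{-J}$ holds $2^J$ observations, averaging them lets us start the
series at its $J$-th term. The posterior error is therefore bounded by the tail of a
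convergent series.

Our contributions are to: i) prove the convergence theorem in this way, without
appeal to any theorem on suprema of Gaussian processes; ii) deduce termination and
correctness of the Monte Carlo rule; and iii) check that the extensions given in
\cite{wilson} follow from the same argument. The stopping rule and both propositions
are Wilson's, and the individual tools are classical. What is new is the proof.

Section~\ref{sec:background} fixes notation and recalls two facts about Gaussian
variables. Section~\ref{sec:method} describes the stopping rule and the decomposition
we use. Section~\ref{sec:analysis} contains the proofs and compares them with earlier
work. Since the algorithm is unchanged, we report no experiments.

\section{Background}
\label{sec:background}

We wish to maximize a function $f:\X\to\mathbb{R}$. By time $t$, we have queried the
locations $\XX_t=(\x_1,\dots,\x_t)$ and observed $\y_t=(y_1,\dots,y_t)^\top$. The
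model is that $f\sim\GP(0,k)$ and $y_i=f(\x_i)+\eta_i$, where the
$\eta_i\sim\mathcal{N}(0,\gamma^2)$ are independent of each other and of $f$. The
posterior is $f_t\sim\GP(\mu_t,k_t)$, with
\[
\mu_t(\x)=k(\x,\XX_t)\bm{\Lambda}^{-1}\y_t,
\qquad
k_t(\x,\x')=k(\x,\x')-k(\x,\XX_t)\bm{\Lambda}^{-1}k(\XX_t,\x'),
\]
and $\bm{\Lambda}=k(\XX_t,\XX_t)+\gamma^2\mathbf{I}$. A pseudo-inverse is understood
if $\bm{\Lambda}$ is singular. We write $\PP_t$ for probability over $f_t$ with the
data held fixed, and call $e_t=f_t-\mu_t\sim\GP(0,k_t)$ the \emph{posterior error}.
As usual when suprema are involved, we work with separable versions of these
processes. The supremum of $|e_t|$ may then be computed on any fixed countable dense
set (Appendix~\ref{sec:details}).

The kernel $k_t$ depends on the data only through $\XX_t$. To bound posterior
variances, we may thus treat the locations as deterministic and the observations as
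drawn from the model, however the real data arose. Let $U$ be a finite linear
combination of values of $f$, and let $U_t$ be the same combination of values of
$e_t$. Gaussian conditional variances are nonrandom, so the law of total variance
gives
\begin{equation}
\label{eq:conditioning}
\Var[U_t]=\Var[U\mid\y_t]=\Var[U-\w^\top\y_t\mid\y_t]\le\Var[U-\w^\top\y_t]
\qquad\text{for all }\w\in\mathbb{R}^t.
\end{equation}
In words, the posterior mean does at least as well as any linear predictor
\cite{stein}. The only other fact about Gaussian variables that we need is the
standard tail bound. If $\xi$ is centered Gaussian with variance at most $v$, then
\begin{equation}
\label{eq:tail}
\PP\Big(|\xi|>\sqrt{2v\log(2/p)}\Big)\le p
\qquad\text{for all }p\in(0,1).
\end{equation}

\section{Method}
\label{sec:method}

The model-based regret of a point, and the probability that the point is
$\epsilon$-optimal, are
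\[
r_t(\x)=\sup_{\x'\in\X}f_t(\x')-f_t(\x),
\qquad
\Psi_t(\x)=\PP_t\big(r_t(\x)\le\epsilon\big).
\]
The candidate solution at time $t$ is a point $\s_t\in\argmax_{\x\in\X}\mu_t(\x)$.
A procedure that stops at a random time $\tau$ returns an
\emph{$(\epsilon,\delta)$-optimal point under the model} if
$\E[1-\Psi_\tau(\s_\tau)]\le\delta$. When $f$ and the noise really are drawn from
the model, this expectation is the probability that
$\sup f-f(\s_\tau)>\epsilon$ (Appendix~\ref{sec:details}).

\subsection{How the stopping rule is tested}
\label{sec:test}

Wilson \cite[Section 3.2]{wilson} decides whether $\Psi_t(\s_t)\ge\lambda$ by
simulation. The test at time $t$ has a tolerance $\dest^t>0$, which it splits as
$\sum_j d_j^t\le\dest^t$. It draws independent copies of the indicator of
$r_t(\s_t)\le\epsilon$ in batches. After batch $j$, it forms a confidence interval
that misses $\Psi_t(\s_t)$ with probability at most $d_j^t$. As soon as an interval
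excludes $\lambda$, the test answers ``stop'' if that interval lies above $\lambda$
and ``continue'' otherwise.

A wrong answer requires some interval to miss, so it has probability at most
$\dest^t$. The intervals shrink to $\Psi_t(\s_t)$, so an answer almost surely arrives
unless $\Psi_t(\s_t)=\lambda$. We keep the standing assumptions of \cite{wilson} that
such ties have probability zero and that the draws are exact. They are used only in
Proposition~\ref{prop:correctness}.

\subsection{How to split the posterior error into small pieces}
\label{sec:links}

Let $\X=[0,1]^D$. The grid $G_j=\{0,2^{-j},\dots,1-2^{-j}\}^D$ has $2^{jD}$ points.
Its \emph{cells} are the cubes $\x+[0,2^{-j}]^D$ with $\x\in G_j$. Write
$\pi_j\x=2^{-j}\lfloor 2^j\x\rfloor$ for coordinatewise rounding down. Given a
starting level $J$, define one \emph{link} for each $j\ge J$ and $\x\in G_j$ by
\[
\xi_J(\x)=e_t(\x),
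\qquad
\xi_j(\x)=e_t(\x)-e_t(\pi_{j-1}\x)\quad(j>J).
\]
Each link is a centered Gaussian variable. For $\x\in G_m$ with $m\ge J$, telescoping
gives $e_t(\x)=\sum_{j=J}^m\xi_j(\pi_j\x)$. The grids are nested and their union is
dense, so almost surely
\begin{equation}
\label{eq:chain}
\sup_{\x\in\X}|e_t(\x)|\le\sum_{j\ge J}\max_{\x\in G_j}|\xi_j(\x)|.
\end{equation}

\section{Analysis}
\label{sec:analysis}

We now prove that the PRB criterion is eventually met and that testing it by
simulation is safe. Our assumptions are exactly those of \cite{wilson}:
\begin{enumerate}[label=\textbf{A\arabic*.},itemsep=2pt,topsep=2pt]
\item The domain is $\X=[0,1]^D$.
\item For some $L_k>0$ and all $\x,\x'\in\X$, we have
      $|k(\x,\x)-k(\x,\x')|\le L_k\|\x-\x'\|_\infty$.
\item With probability one, the queries $\x_1,\x_2,\dots$ are dense in $\X$.
\end{enumerate}
Assumption A3 refers to the sequence that BO would produce if it were never stopped.
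Assumption A2 enters only through the prior bound
\begin{equation}
\label{eq:increment}
\Var[f(\x)-f(\x')]
=\big[k(\x,\x)-k(\x,\x')\big]+\big[k(\x',\x')-k(\x',\x)\big]
\le 2L_k\|\x-\x'\|_\infty.
\end{equation}

\begin{proposition}[Convergence]
\label{prop:convergence}
Assume A1--A3 and let $\epsilon,\delta>0$. Almost surely, there is a time $T$ such
that, for all $t\ge T$ and all $\s_t\in\argmax_{\x\in\X}\mu_t(\x)$,
\[
\PP_t\big(r_t(\s_t)\le\epsilon\big)\ge1-\delta.
\]
\end{proposition}

\begin{proof}
We may assume $\delta<1$. Put $K=2L_k+\gamma^2$ and
\[
a_j=\sqrt{2K\,2^{-j}\log\big(2^{j(D+1)+1}/\delta\big)}.
\]
The series $\sum_j a_j$ converges, so we can fix $J\ge1$ with
$\sum_{j\ge J}a_j\le\epsilon/2$. A dense sequence visits each cell of $G_J$
infinitely often. By A3, there is almost surely a time $T$ by which each of these
finitely many cells has received $2^J$ queries. Fix $t\ge T$.

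\emph{Every link at level $j$ has variance at most $K2^{-j}$.}
For $j>J$, take $\w=\bm{0}$ in \eqref{eq:conditioning} and apply
\eqref{eq:increment} with $\|\x-\pi_{j-1}\x\|_\infty\le2^{-j}$. For $j=J$, let $I$
index $n=2^J$ queries in the cell of $\x$, and predict $f(\x)$ by the average of
those observations. Then \eqref{eq:conditioning}, convexity of the square, and
\eqref{eq:increment} give
\[
\Var[\xi_J(\x)]
\le\Var\Big[\frac1n\sum_{i\in I}\big(f(\x)-f(\x_i)\big)\Big]
  +\Var\Big[\frac1n\sum_{i\in I}\eta_i\Big]
\le 2L_k2^{-J}+\gamma^2\,2^{-J}=K2^{-J}.
\]

\emph{All links are small at once.}
By \eqref{eq:tail}, a link at level $j$ exceeds $a_j$ in absolute value with
probability at most $2^{-j(D+1)}\delta$. Level $j$ has $2^{jD}$ links, so the
probability that any link does so is at most $\sum_{j\ge J}2^{-j}\delta\le\delta$.
By \eqref{eq:chain}, it follows that
$\sup|e_t|\le\sum_{j\ge J}a_j\le\epsilon/2$ with $\PP_t$-probability at least
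$1-\delta$.

\emph{Small error means small regret.}
Since $f_t=\mu_t+e_t$, every $\x\in\X$ satisfies
\begin{equation}
\label{eq:regret}
r_t(\x)\le\big[\max\mu_t-\mu_t(\x)\big]+2\sup|e_t|.
\end{equation}
The bracket vanishes at $\x=\s_t$, so $r_t(\s_t)\le\epsilon$ on the event above.
\end{proof}

The extensions in \cite{wilson} need no new argument. The proof treats one time $t$
at once and sees the model only through $K$. It therefore applies when the kernel and
noise level are refit at every step, provided that $2L_k+\gamma^2$ stays bounded:
take $K$ to be the bound. It also covers solutions restricted to evaluated points.
Suppose the bracket in \eqref{eq:regret} has limit superior at most
$\epsilon'<\epsilon$ along such solutions. Choosing $J$ with
$2\sum_{j\ge J}a_j<\epsilon-\epsilon'$ then gives the same conclusion for them.
Appendix~\ref{sec:details} records the explicit bound that the proof provides.

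Several parts of the argument have precedents. Passing to the centered posterior,
and noting that conditioning shrinks its increments, are steps of Wilson's proof,
which builds on Gr\"unew\"alder et al.\ \cite{grunewalder}. Dyadic chaining goes back
to Kolmogorov (see \cite{talagrand}), and Contal et al.\ \cite{contal} applied
chaining with a union bound to Gaussian process posteriors. Shekhar and Javidi
\cite{shekhar} used trees of cells to design bandit algorithms. Both they and Lederer
et al.\ \cite{lederer} bound the posterior variance by counting nearby observations.
The saving here comes from matching the number of observations in a cell to its
width. The variance bound at level $J$ then has the same form as those at finer
levels, and one union bound handles all of them.

We know of no other written proof of Proposition~\ref{prop:convergence}, but two
lines of work come close. For a fixed prior, one could use the martingale methods of
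Bect et al.\ \cite{bect} or Steinwart \cite{steinwart}. That route needs continuity
of the sample paths, which must itself be derived from A2 by a result such as
Kolmogorov's theorem. It also needs integrability of their supremum, martingale
convergence in a Banach space, and an identification of the limit. Moreover, the
martingale property is lost when hyperparameters are refit. Wang et al.\ \cite{wang}
prove termination of a different rule, based on GP-UCB, for priors whose sample paths
are Lipschitz. Assumption A2 does not imply this, as the Mat\'ern-$1/2$ kernel shows.

It remains to account for simulation error.

\begin{proposition}[Termination and correctness]
\label{prop:correctness}
Assume A1--A3 and let $\epsilon,\delta>0$. Choose nonzero probabilities $\dmod$ and
$\dest$ with $\dmod+\dest\le\delta$, and positive tolerances with
$\sum_{t\ge0}\dest^t\le\dest$. At each time $t$, run the test of
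Section~\ref{sec:test} on $\s_t$ with level $\lambda=1-\dmod$ and tolerance
$\dest^t$. Then the first time $\tau$ at which the answer is ``stop'' is almost
surely finite, and $\s_\tau$ is $(\epsilon,\delta)$-optimal under the model.
\end{proposition}

\begin{proof}
Let the queries and tests go on forever, and let $W_t$ be the event that test $t$
answers wrongly. Since $\sum_t\PP(W_t)\le\dest$, the Borel--Cantelli lemma shows that
almost surely only finitely many answers are wrong. By
Proposition~\ref{prop:convergence} with $\dmod$ in place of $\delta$, the right
answer is almost surely ``stop'' for all large $t$. Hence $\tau<\infty$ almost
surely. Outside $\bigcup_tW_t$, we have $\Psi_\tau(\s_\tau)\ge1-\dmod$. Therefore
\[
\E\big[1-\Psi_\tau(\s_\tau)\big]
\le\dmod+\PP\Big(\bigcup_tW_t\Big)
\le\dmod+\dest\le\delta.
\qedhere
\]
\end{proof}

The division of risk between $\dmod$ and $\dest$ is Wilson's. For termination, we
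have replaced the appeal to unbiasedness in \cite{wilson} by Borel--Cantelli, which
reuses the summability already required for correctness.

\section{Conclusion}
\label{sec:conclusion}

Convergence of the PRB rule reduces to the fact that the tails of a convergent series
tend to zero. The prior controls the fine scales, local averages of the data control
the coarse ones, and a union bound combines the two. The limits of the theorem are
unchanged. Its guarantees hold under the model, it takes density of the queries as
given, and it does not account for approximate posterior sampling.

\appendix
\section{Technical details}
\label{sec:details}

The first three paragraphs below spell out routine points that any proof of these
propositions relies on. The last gives an explicit bound, which is not used above.

\paragraph{Suprema.}
Separability means that there is a countable set $S\subseteq\X$ such that, almost
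surely, each value $e_t(\x)$ is a limit of values $e_t(\bm{z}_n)$ with
$\bm{z}_n\in S$ and $\bm{z}_n\to\x$. Any version with continuous paths has this
property. Let $G$ be a countable dense set. By \eqref{eq:conditioning} and
\eqref{eq:increment}, each $e_t(\bm{z})$ with $\bm{z}\in S$ is a mean-square limit of
values of $e_t$ on $G$, and hence an almost sure limit along a subsequence. Since $S$
is countable, $\sup_\X|e_t|=\sup_S|e_t|\le\sup_G|e_t|$ almost surely.

\paragraph{Optimality at a random time.}
Suppose that $f$ and the noise follow the model. The algorithm sees $f$ only through
its observations. Given the data and all simulations up to time $t$, the law of $f$
is thus that of $f_t$. The same information determines $\s_t$ and whether $\tau=t$,
so
\[
\PP\big(\sup f-f(\s_\tau)>\epsilon\big)
=\sum_{t\ge0}\E\big[\mathbf{1}(\tau=t)\,(1-\Psi_t(\s_t))\big]
=\E\big[1-\Psi_\tau(\s_\tau)\big].
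\]

\paragraph{Shrinking intervals.}
The test in \cite{wilson} uses Clopper--Pearson intervals. With $n$ draws and
tolerance $d$, such an interval consists of the success rates under which both
binomial tails at the observed count have probability at least $d/2$. By Hoeffding's
inequality, it lies within $\sqrt{\log(2/d)/(2n)}$ of the sample mean. In
\cite{wilson}, the sample sizes grow geometrically in $j$ and the $d_j^t$ decay
polynomially, so this radius tends to zero. By the strong law of large numbers, the
intervals almost surely shrink to $\Psi_t(\s_t)$.

\paragraph{An explicit bound.}
Let $\delta\in(0,1)$, $J\ge1$ and $q=2^{-1/2}$. Then
$a_{J+i}\le a_J\,q^i\sqrt{1+i}$, and the Cauchy--Schwarz inequality gives
$\sum_{i\ge0}q^i\sqrt{1+i}\le(1-q)^{-3/2}<7$. Hence, whenever every cell of $G_J$
holds $2^J$ queries,
\[
\PP_t\Big(r_t(\s_t)\le14\sqrt{2K\,2^{-J}\log\big(2^{J(D+1)+1}/\delta\big)}\Big)
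\ge1-\delta.
\]
Each cell contains $2^J$ disjoint open cubes of side $4^{-J}$. It is therefore enough
that the fill distance $\max_{\x\in\X}\min_{i\le t}\|\x-\x_i\|_\infty$ be less than
$2^{-2J-1}$.

The queries were used only to bound the variances at level $J$, so the same
inequality holds whenever $\sigma_t^2=\max_{\x}k_t(\x,\x)\le K2^{-J}$. If
$0<\sigma_t^2\le K/2$, the largest such $J$ gives a regret bound of order
$\sigma_t\sqrt{D\log(K/\sigma_t^2)+\log(1/\delta)}$. With $K$ in place of $L_k$, this
is the order that \cite{wilson} obtains from the Dudley and Borell--TIS inequalities.

\end{document}
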